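# A square-root law for the algebraic work in simulation and local optimal control of index-one differential algebraic equations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine, up to constant factors, how many model evaluations are needed to simulate a semi-explicit differential algebraic equation of index one. The same bound holds for locating a regular KKT point of an optimal control problem with finitely many control parameters from a close starting guess. The model is assumed to have $r$ bounded derivatives in time, and a few more in the states, in an affine invariant sense. The number of differential states is fixed, whereas the number of algebraic states is arbitrary.

Let $N$ be the cost of solving an ordinary differential equation with accuracy $\varepsilon$, that is, $N=\varepsilon^{-1/r}$ for deterministic methods and $N=\varepsilon^{-1/(r+1/2)}$ for randomized methods. We show that $O(N)$ evaluations and only $O(\sqrt N)$ rough linear solves with the algebraic Jacobian suffice. For contractive and for symmetric positive definite algebraic equations, for which such a solve takes about $\kappa$ iterations, the worst-case number of evaluations is $\Theta(N+\kappa\sqrt N)$ in both settings. The lower bound covers all adaptive methods based on values and directional derivatives. In contrast, a deterministic computation of the algebraic states with the same accuracy costs $\Theta(\kappa N)$.

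KEY WORDS: differential algebraic equations; optimal control; DAE relaxation; inexact SQP methods; information-based complexity; trace estimation

## 1. INTRODUCTION

Direct multiple shooting [1] reduces an optimal control problem for a differential algebraic equation (DAE) to a sequence of simulations. If the model has many algebraic states, much of the effort goes into the algebraic equations, even when only the controls and a few differential states are of interest. For this reason, the DAE relaxations of [2, 3] allow the algebraic states to be inconsistent at the shooting nodes. Houska and Diehl [4] designed a relaxation for which the shooting map is insensitive, to first order, to this inconsistency. They obtained a quadratically convergent sequential quadratic programming (SQP) method that needs no sensitivities with respect to the algebraic states. In all these approaches, however, the integrator still solves the relaxed algebraic equations in every time step. This raises the question of how much algebraic work is unavoidable.

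For ordinary differential equations (ODEs) of smoothness $r$, the optimal number of evaluations for accuracy $\varepsilon$ is known [5–8] to be of order

$$N:=\varepsilon^{-1/r}\quad\text{(deterministic)},\qquad N:=\varepsilon^{-1/(r+1/2)}\quad\text{(randomized)}.\tag{1}$$

For DAEs, upper bounds are available for analytic models [9], but we know of no matching bounds that account for the algebraic part. If one algebraic solve costs $\kappa$ evaluations, an integrator with $N$ steps and one solve per step costs $\kappa N$. We prove that, on the problem classes of Section 2, the optimal cost is of order

$$N+\kappa\sqrt N .$$

Thus, the algebraic equations do not increase the order of the cost as long as $\kappa\le\sqrt N$. The result concerns index-one models with limited smoothness in time and a fixed number of differential states. It is a worst-case statement over the number of algebraic states, it counts model evaluations, and its optimization part is local.

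The contribution has three parts. First, we keep the algebraic states inconsistent on the whole horizon and cancel their first order influence at every time. The cancellation is the classical adjoint correction [10], known in statistics as Neyman orthogonality [11]. Combined with nested iteration [12], it gives the deterministic upper bound.

Second, we write the remaining error as a sum of matrix traces, such that one solve serves many time points. We estimate these traces by the Hutch++ method [13] in a multilevel fashion [14]; a related dyadic scheme for time-varying traces appears in [15]. This gives the randomized upper bound.

Third, we prove matching lower bounds. Lower bounds in terms of the condition number are known for a single linear system and for the trace of an inverse [16–19]. We need the product of the cost per system and the number of systems. This does not follow by addition, because one matrix-vector product can act on a combination of many right-hand sides. Our proofs use a resisting oracle, as in [16], and the conditional invariance of a random matrix, as in [17].

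Section 2 introduces the problem classes and the cost model. Sections 3 and 4 construct the deterministic and the randomized integrator, and Section 5 embeds them in an inexact SQP method. Section 6 contains the lower bounds and the complexity result, Corollary 6.1. Section 7 concludes.

## 2. THE COST OF DAE OPTIMIZATION PROBLEMS

We consider DAEs of the form

$$\dot x=f(t,x,z),\qquad 0=g(t,x,z),\qquad x(0)=x_0,\qquad t\in[0,1],\tag{2}$$

with $x\in\mathbb R^{n_x}$ and $z\in\mathbb R^{n_z}$. Constant controls and parameters are regarded as components of $x$. We write $\|\cdot\|$ for Euclidean norms and the induced norms of multilinear maps, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values.

*Definition 2.1*
Fix integers $r,n_x\ge1$ and a number $L\ge1$. The class $\mathcal D$ consists of all DAEs (2), with arbitrary $n_z$, that have a continuous solution $(x^*,z^*)$ and the following properties. There is an invertible matrix $A$ such that $f$ and $\hat g:=A^{-1}g$ satisfy, on the tube

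$$\mathcal T:=\{(t,x,z):\ \|x-x^*(t)\|\le 1/L,\ \|z-z^*(t)\|\le 1/L\},$$

the conditions:

(i) All derivatives of $f$ and $\hat g$ of total order $0,\dots,r+2$, and of order at most $r$ in $t$, are continuous and bounded by $L$.

(ii) $\|\hat g_z^{-1}\|\le L$.

In addition, a guess $z_0$ with $\|z_0-z^*(0)\|\le\eta_0$ is given.

The constant $\eta_0>0$ is fixed in the proof of Theorem 3.1. The matrix $A$ is unknown to the methods and may be arbitrarily ill conditioned. Throughout, $\eta_0$, $c$, $C$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $r$, $L$, $n_x$ and, for optimization problems, on the number of shooting intervals. In particular, they do not depend on $n_z$ or $A$.

We distinguish two operations.

- An *evaluation* returns, at a chosen point, the value of $f$ or $g$, or one of their derivatives contracted with chosen vectors in all slots but one. Examples are $g_zv$, $\lambda^Tg_z$, and $\lambda^Tg_{zz}[v,\cdot]$, as provided by automatic differentiation.
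- A *solve* returns $Pv$ or $P^Tv$ for a chosen vector $v$. Here, $P=P(t,x,z)$ is a matrix with $\|I-Pg_z\|\le\frac12$ on $\mathcal T$.

Higher accuracy is obtained from $P_j:=\sum_{i<j}(I-Pg_z)^iP$, which satisfies

$$\|I-P_jg_z\|=\|(I-Pg_z)^j\|\le2^{-j}.\tag{3}$$

A product with $P_j$ or $P_j^T$ takes $O(j)$ solves and evaluations.

For $\kappa\ge4$, we define two subclasses of $\mathcal D$ by conditions on $\mathcal T$:

$$\mathcal C_\kappa:\ \ \|I-g_z\|\le1-\kappa^{-1},\qquad\qquad \mathcal S_\kappa:\ \ g_z=g_z^T,\quad \kappa^{-2}I\preceq g_z\preceq I .$$

On these classes, a solve can be realized by $\lceil\kappa\rceil$ evaluations, using the Neumann series or the Chebyshev iteration, respectively.

A *method* chooses its evaluations adaptively and may process the answers in any measurable way. Its *cost* on a class is the largest number of evaluations that it ever uses. Its *error* is the worst case over the class, where the root mean square error is used for randomized methods.

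Finally, consider $m$ shooting intervals with initial values $\alpha=(\alpha_1,\dots,\alpha_m)$, which include the piecewise constant controls. Let $X(\alpha)$ collect the end values of the differential states. The optimal control problem takes the form

$$\underset{\alpha}{\text{minimize}}\ \ \varphi(\alpha,X(\alpha))\qquad\text{subject to}\qquad \chi(\alpha,X(\alpha))=0,\tag{4}$$

where the known function $\chi$ contains the matching and boundary conditions. Integral costs, which may depend on $z$, are appended to $x$. We write the Karush–Kuhn–Tucker (KKT) conditions of (4) as $\Phi(w)=0$, where $w$ consists of $\alpha$ and the multipliers.

## 3. PROPERTIES OF THE COMPENSATED RELAXATION

Let the DAE belong to $\mathcal D$. For $\Lambda\in\mathbb R^{n_x\times n_z}$, we define

$$\mathcal L(t,x,z,\Lambda):=f(t,x,z)-\Lambda\,g(t,x,z),\qquad |\Lambda|:=\|\Lambda A\|,$$

as well as $\Lambda^*(t):=(f_zg_z^{-1})(t,x^*(t),z^*(t))$. By the implicit function theorem, the functions $\dot x^*$, $z^*$, and $\Lambda^*A=f_z\hat g_z^{-1}$ have derivatives of orders $1,\dots,r$ that are bounded by $C$. Because $\mathcal L=f-(\Lambda A)\hat g$, the derivatives of $\mathcal L$ listed in Definition 2.1 are bounded by $C$ whenever $|\Lambda-\Lambda^*|\le1$.

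Given functions $\tilde z(t)$ and $\tilde\Lambda(t)$, we replace the DAE by the explicit ODE

$$\dot x=\mathcal L(t,x,\tilde z(t),\tilde\Lambda(t)),\qquad x(0)=x_0.\tag{5}$$

The algebraic residual is tolerated, and the term $\tilde\Lambda g$ compensates for it. We measure the quality of the given functions by

$$e:=\sup_t\big(\|\tilde z(t)-z^*(t)\|+|\tilde\Lambda(t)-\Lambda^*(t)|\big).$$

*Lemma 3.1*
If $e\le1/L$ and $\|x-x^*(t)\|\le1/L$, then

$$\|\mathcal L(t,x,\tilde z(t),\tilde\Lambda(t))-\dot x^*(t)\|\le C\big(\|x-x^*(t)\|+e^2\big).$$

*Proof*
We have $\mathcal L(t,x^*,z^*,\tilde\Lambda)=\dot x^*$ and $\mathcal L_z(t,x^*,z^*,\tilde\Lambda)=(\Lambda^*-\tilde\Lambda)A\hat g_z=O(e)$. The claim follows from Taylor's formula in $z$ and the Lipschitz continuity in $x$. □

We integrate (5) as follows. On a step $[t_k,t_k+h]$, let $\mathcal I$ denote polynomial interpolation at $r$ distinct nodes with fixed relative positions. Starting from $y_0\equiv\tilde x(t_k)$, we compute

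$$y_{i+1}(t):=\tilde x(t_k)+\int_{t_k}^t\mathcal I\big[\mathcal L(\cdot,y_i,\tilde z,\tilde\Lambda)\big](\tau)\,\mathrm d\tau$$

and set $\tilde x:=y_{r+1}$ on this step. We call the resulting pass over $[0,1]$ a *sweep*. It takes $O(1/h)$ values of $f$ and $g$, and no solves.

*Lemma 3.2*
If $e,h\le c$, a sweep yields $\|\tilde x-x^*\|_\infty+\|\dot{\tilde x}-\dot x^*\|_\infty\le C(e^2+h^r)$.

*Proof*
Let $E_k:=\|\tilde x(t_k)-x^*(t_k)\|$, and let $\epsilon_i$ be the maximum of $\|y_i-x^*\|$ on the step. Lemma 3.1 and the interpolation error for $\dot x^*$ give

$$\|\dot y_{i+1}-\dot x^*\|\le C(\epsilon_i+e^2+h^r).\tag{6}$$

Hence, $\epsilon_{i+1}\le E_k+Ch(\epsilon_i+e^2+h^r)$, whereas $\epsilon_0\le E_k+Ch$. For $i\in\{r,r+1\}$, it follows that

$$\epsilon_i\le(1+Ch)E_k+Ch(e^2+h^r).$$

Gronwall's lemma bounds $\tilde x-x^*$, and (6) with $i=r$ bounds the derivative. By induction, these estimates also keep all arguments in $\mathcal T$ if $c$ is small. □

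The algebraic variables at a time $t$ are improved by the *correction*

$$z^+:=z-P_j\,g,\qquad \Lambda^+:=\Lambda+(f_z-\Lambda g_z)P_j .\tag{7}$$

The first formula is evaluated at $(t,x,z)$, and the second at $(t,x,z^+)$.

*Lemma 3.3*
Let $\vartheta:=2^{-j}$ with $j\ge1$, and let $\|x-x^*\|,\|z-z^*\|\le c$. With $C$ independent of $j$, we have

$$\begin{aligned}\|z^+-z^*\|&\le\vartheta\|z-z^*\|+C\big(\|z-z^*\|^2+\|x-x^*\|\big),\\ |\Lambda^+-\Lambda^*|&\le C\big(\vartheta|\Lambda-\Lambda^*|+\|z^+-z^*\|+\|x-x^*\|\big).\end{aligned}$$

*Proof*
At $(t,x,z)$, Taylor's formula gives

$$\hat g=\hat g_z\,(z-z^*)+O\big(\|z-z^*\|^2+\|x-x^*\|\big).\tag{8}$$

As $\|P_jA\|=\|P_jg_z\hat g_z^{-1}\|\le2L$, the first estimate follows from (3). Next, let $\Lambda^\circ:=f_zg_z^{-1}$ at $(t,x,z^+)$. Then,

$$(\Lambda^+-\Lambda^\circ)g_z=(\Lambda-\Lambda^\circ)g_z(I-P_jg_z),$$

so that $|\Lambda^+-\Lambda^\circ|\le L^2\vartheta|\Lambda-\Lambda^\circ|$. Moreover, $|\Lambda^\circ-\Lambda^*|\le C(\|z^+-z^*\|+\|x-x^*\|)$. This proves the second estimate. □

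*Theorem 3.1*
There are constants $\eta_0>0$ and $S_0$ such that the following holds on $\mathcal D$ for every power of two $S\ge S_0$.

(i) With $O(S)$ solves and evaluations, one can compute piecewise polynomials $\tilde z,\tilde\Lambda$ with $e\le CS^{-r}$.

(ii) With $O(S^2)$ further evaluations and no further solves, one can compute $\tilde x$ with

$$\|\tilde x-x^*\|_\infty+\|\dot{\tilde x}-\dot x^*\|_\infty\le CS^{-2r}.$$

*Proof*
Suppose that a pair $(\tilde z,\tilde\Lambda)$ with error $e_\ell\le c$ is available, where $2^{-\ell}\le c$. We run a sweep with step size $2^{-\ell-1}$. At every interpolation node of this mesh, we apply (7) to $(\tilde x,\tilde z,\tilde\Lambda)$, and we interpolate the results. By Lemmas 3.2 and 3.3, the new pair satisfies

$$e_{\ell+1}\le C_1\big(\vartheta e_\ell+e_\ell^2+2^{-(\ell+1)r}\big),$$

where $C_1$ does not depend on $\vartheta$. Fix $\vartheta\le c$ with $2C_1\vartheta\le2^{-r-1}$. Then, fix $\ell_0$ with $2^{-\ell_0}\le c$ and $C_12^{-\ell_0r}\le\vartheta/2$. If $e_{\ell_0}\le\vartheta$, induction gives, for all $\ell\ge\ell_0$,

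$$e_{\ell+1}\le\vartheta\qquad\text{and}\qquad 2^{(\ell+1)r}e_{\ell+1}\le\tfrac12\,2^{\ell r}e_\ell+C_1 .$$

Thus, $e_\ell\le C2^{-\ell r}$. Level $\ell$ takes $O(2^\ell)$ solves and evaluations, so the levels up to $2^\ell=S$ take $O(S)$.

It remains to find a first pair with error at most $\vartheta$. With a step size $H$ and $t_k:=kH$, we compute

$$x_{k+1}:=x_k+Hf(t_k,x_k,z_k),\qquad z_{k+1}:=z_k-(Pg)(t_{k+1},x_{k+1},z_k).$$

As long as the errors $a_k$ of $x_k$ and $b_k$ of $z_k$ are small, Lemma 3.3 gives

$$a_{k+1}\le a_k+CH(a_k+b_k+H),\qquad b_{k+1}\le\tfrac34b_k+C(H+a_{k+1}).$$

The second inequality implies $b_k\le\eta_0+C(H+\max_{i\le k}a_i)$. Gronwall's lemma then yields $a_k+b_k\le C(\eta_0+H)$, which justifies the smallness by induction. Set $\Lambda_k:=(f_zP_{j'})(t_k,x_k,z_k)$. By (3), the piecewise constant pair $(z_k,\Lambda_k)$ has error at most $C(\eta_0+H+2^{-j'})$. This is at most $\vartheta$ for suitable constants $\eta_0$, $H$, and $j'$, and the effort is $O(1)$.

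Statement (i) is proven. Statement (ii) is Lemma 3.2 with $h=S^{-2}$. □

*Remark 3.1*
This method needs $O(n_z)$ arithmetic operations per evaluation or solve, and it never forms an $n_z\times n_z$ matrix.

## 4. A RANDOMIZED CORRECTION

For ODEs, a random sample of $S^2$ defects improves the error by the factor $1/S$. In our situation, each exact defect would require an algebraic solve, and $S$ independent samples would only gain the factor $S^{-1/2}$. The full gain is recovered by the following estimator from [13].

*Lemma 4.1*
For every real square matrix $Y$ and every integer $k\ge2$, there is an unbiased estimator of $\operatorname{tr}Y$ that uses at most $5k+2$ products with $Y$ and has variance at most $4\|Y\|_*^2/k^2$.

*Proof*
If the dimension is less than $2k+1$, we compute the trace exactly. Otherwise, let $\Omega$ be a standard Gaussian matrix with $2k+1$ columns, and let $\Pi$ be the orthogonal projector onto the range of $Y\Omega$. The proof of Theorem 10.5 in [20] shows that

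$$\mathbb E\|(I-\Pi)Y\|_F^2\le2\sum_{i>k}\sigma_i^2,$$

where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of $Y$. The right-hand side is at most $2\sigma_{k+1}\|Y\|_*\le2\|Y\|_*^2/k$. We compute $\operatorname{tr}(\Pi Y)$ with at most $2k+1$ products and add the mean of $\omega^T(I-\Pi)Y\omega$ over $k$ independent standard Gaussian vectors $\omega$. Given $\Pi$, the result is unbiased with variance at most $2\|(I-\Pi)Y\|_F^2/k$. □

*Theorem 4.1*
For every power of two $S\ge S_0$, there is a randomized method with $O(S)$ solves and $O(S^2)$ evaluations that computes $x^*(1)$ on $\mathcal D$ with root mean square error at most $CS^{-2r-1}$.

*Proof*
Let $S=2^J$ and $\eta:=S^{-r}\le1/S$. We compute $(\tilde x,\tilde z,\tilde\Lambda)$ by Theorem 3.1. In this proof, $\mathcal L$, $g$, their derivatives, and $P_j$ are taken along these functions and regarded as functions of time. We have to estimate $\delta:=\tilde x-x^*$ at $t=1$ with accuracy $O(\eta^2/S)$.

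*Step 1: an error formula.* Let $v:=g_z^{-1}g$. We have $\delta=O(\eta^2)$ and $\mathcal L_z=O(\eta)$, and (8) gives $\tilde z-z^*=v+O(\eta^2)$. Expanding the identity $\dot x^*=\mathcal L(t,x^*,z^*,\tilde\Lambda)$ around $(\tilde x,\tilde z)$, we find

$$\dot\delta=\mathcal L_x\delta+d+O(\eta^3),\qquad d:=\dot{\tilde x}-\mathcal L+\mathcal L_zv-\tfrac12\mathcal L_{zz}[v,v]=O(\eta^2).$$

Each of $\mathcal L_x$, $\mathcal L_{zz}$, and $\hat g_z$ differs by $O(\eta)$ from its Lipschitz continuous counterpart along $(x^*,z^*,\Lambda^*)$. Hence, its values at two times $t$ and $\tau$ differ by at most

$$C\,(|t-\tau|+1/S).\tag{9}$$

We freeze $\mathcal L_x$ on each of $S$ equal subintervals, which takes $O(S)$ evaluations. Let $W(t)$ be the transition matrix from $t$ to $1$ of the frozen linear ODE. It is known, bounded, and Lipschitz continuous, and

$$\delta(1)=\int_0^1W(t)\,d(t)\,\mathrm dt+O(\eta^2/S).$$

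We treat each of the $n_x$ rows $w(t)$ of $W(t)$ separately.

*Step 2: reduction to traces.* Draw independent uniform points $t_\nu$, one from each of $S^2$ equal subintervals, and write $\langle\cdot\rangle$ for the mean over these points. Then, $\langle wd\rangle$ approximates $\int_0^1 wd\,\mathrm dt$ with root mean square error $O(\eta^2/S)$. From now on, we condition on the points $t_\nu$.

Set $a:=(w\mathcal L_z)^T$, and let $Q:=-\frac12w\mathcal L_{zz}$, which is a symmetric matrix. With $O(S^2)$ evaluations, we obtain $\langle w(\dot{\tilde x}-\mathcal L)\rangle$ and all vectors $g(t_\nu)$ and $a(t_\nu)$. The remaining part of $\langle wd\rangle$ equals $\langle\operatorname{tr}Z\rangle$, where

$$Z:=v\,(a+Qv)^T,\qquad \|Z\|_*\le C\eta^2 .$$

For $0\le\ell\le J$, let $\tau$ be the left end of the dyadic interval of length $2^{-\ell}$ that contains $t$. We define

$$v_\ell(t):=P_{\ell+1}(\tau)\,g(t),\qquad Z_\ell(t):=v_\ell(t)\big(a(t)+Q(\tau)v_\ell(t)\big)^T .$$

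Note that $v_\ell(t)=[P_{\ell+1}g_z](\tau)\,\hat g_z(\tau)^{-1}\hat g_z(t)\,v(t)$. Therefore, (3) and (9) give $v_\ell-v=O(2^{-\ell}\eta)$ and $Q(\tau)-Q(t)=O(2^{-\ell})$. Consequently,

$$\|Z_\ell-Z\|_*\le C\eta^22^{-\ell}.\tag{10}$$

In particular, it suffices to estimate $\langle\operatorname{tr}Z_J\rangle$. With $Z_{-1}:=0$ and $\bar\ell:=\lfloor3J/4\rfloor$, we write

$$\langle\operatorname{tr}Z_J\rangle=\sum_{\ell=0}^{\bar\ell}\sum_{I}\operatorname{tr}Y_{\ell,I}+\langle\operatorname{tr}(Z_J-Z_{\bar\ell})\rangle,\qquad Y_{\ell,I}:=S^{-2}\sum_{t_\nu\in I}(Z_\ell-Z_{\ell-1})(t_\nu).\tag{11}$$

Here, $I$ runs through the $2^\ell$ dyadic intervals of length $2^{-\ell}$. Each contains $2^{-\ell}S^2$ points, so $\|Y_{\ell,I}\|_*\le C\eta^24^{-\ell}$ by (10).

*Step 3: sharing the solves.* All points of $I$ have the same $\tau$. Thus, for any vector $y$,

$$\sum_{t_\nu\in I}Z_\ell(t_\nu)\,y=P_{\ell+1}(\tau)\sum_{t_\nu\in I}g(t_\nu)\Big(a(t_\nu)^Ty+g(t_\nu)^TP_{\ell+1}(\tau)^TQ(\tau)y\Big).$$

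The same holds for $Z_{\ell-1}$. A product with $Y_{\ell,I}$ therefore takes only $O(\ell+1)$ solves and evaluations.

We apply Lemma 4.1 independently to all $Y_{\ell,I}$, with $k=2\lceil S2^{-5\ell/4}\rceil$. As $S2^{-5\ell/4}\ge1$ for $\ell\le\bar\ell$, the total effort and the total variance are bounded by

$$C\sum_\ell2^\ell(\ell+1)\,S2^{-5\ell/4}\le CS\qquad\text{and}\qquad C\sum_\ell2^\ell\,\frac{\eta^4\,16^{-\ell}}{S^2\,2^{-5\ell/2}}\le C\frac{\eta^4}{S^2}.$$

The last term of (11) is a mean of numbers of size $O(\eta^2S^{-3/4})$. We estimate it from $\lceil\sqrt S\rceil$ independent uniform indices $\nu$. This has variance $O(\eta^4/S^2)$ and takes $O(\sqrt S\log S)$ solves and evaluations. Subtracting the resulting estimate of $\delta(1)$ from $\tilde x(1)$ proves the theorem. □

## 5. INEXACT SQP METHODS WITH FEW ALGEBRAIC SOLVES

We return to the optimal control problem (4).

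*Assumption 5.1*
The derivatives of $\varphi$ and $\chi$ of orders one to three are bounded by $L$. There is a KKT point $w^*$ whose multipliers are bounded by $L$ and for which $\|\Phi'(w^*)^{-1}\|\le L$. At $w^*$, the DAE on each shooting interval satisfies conditions (i) and (ii) of Definition 2.1 with $r+3$ in place of $r+2$. A guess $w^0$ for $w^*$ and guesses for the algebraic node values are given, all with error at most $\eta_1$.

The matrix $\Phi'(w^*)$ is invertible, for example, under the linear independence constraint qualification and the second order sufficient condition.

*Theorem 5.1*
There is a constant $\eta_1>0$ such that, under Assumption 5.1 and for $0<\varepsilon\le1$, the point $w^*$ can be computed with error at most $\varepsilon$ by $O(N)$ evaluations and $O(\sqrt N)$ solves. This holds in the deterministic and in the randomized setting, with $N$ given by (1).

*Proof*
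For $\alpha$ near its optimal value, the implicit function theorem and Gronwall's lemma show that the solutions remain in the inner halves of the tubes and that $X$ has bounded derivatives of orders one to three. In particular, $\Phi'$ is Lipschitz continuous near $w^*$.

To compute $X'(\alpha)$, we append the variational equations

$$\dot\xi=f_x\xi+f_z\omega,\qquad 0=g_x\xi+g_z\omega$$

to (2). For $\|\xi(0)\|\le1$, the extended DAE satisfies conditions (i) and (ii) of Definition 2.1 with the matrix $\operatorname{diag}(A,A)$ and a larger constant $L'$. One of its evaluations takes $O(1)$ evaluations of the original model. Its algebraic Jacobian, and our choice of an approximate inverse, are

$$G=\begin{pmatrix}g_z&0\\E&g_z\end{pmatrix},\qquad \bar P=\begin{pmatrix}P_j&0\\-P_jEP_j&P_j\end{pmatrix},$$

where $\|A^{-1}E\|\le C$. With $R:=I-P_jg_z$, the nonzero blocks of $I-\bar PG$ are $R$, $R$, and $-P_jER$. Since $\|P_jE\|\le C$, a constant $j$ gives $\|I-\bar PG\|\le\frac12$.

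We take $\xi(0)$ to be a small fixed multiple of a coordinate vector. For small $\eta_1$, the given algebraic guess, together with $\omega=0$, is then accurate enough for the extended class. Theorems 3.1 and 4.1 provide $X$ and $X'$. They therefore provide $\Phi(w)$, for $\|w-w^0\|\le\eta_1$, with error $O(S^{-2r})$ or $O(S^{-2r-1})$, respectively, using $O(S)$ solves and $O(S^2)$ evaluations.

Let $\mathcal B$ be the closed ball of radius $\eta_1$ around $w^0$. It contains $w^*$. We compute a matrix $\tilde\Phi'$ from difference quotients at $w^0$ with increment $\eta_1$, using deterministic values of $\Phi$ with accuracy $\eta_1^2$. This takes $O(1)$ effort and gives $\|\tilde\Phi'-\Phi'(w)\|\le C\eta_1$ on $\mathcal B$. For small $\eta_1$, it follows that $\|I-(\tilde\Phi')^{-1}\Phi'(w)\|\le\frac14$ on $\mathcal B$. We now perform the inexact SQP iteration

$$w^{k+1}:=\Pi_{\mathcal B}\big(w^k-(\tilde\Phi')^{-1}\tilde\Phi_k\big),$$

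where $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$ and $\tilde\Phi_k$ approximates $\Phi(w^k)$ with error $2^{-k}$. In the randomized case, each iteration uses new random numbers.

The errors $\epsilon_k$ of $w^k$ satisfy $\epsilon_{k+1}\le\epsilon_k/4+C2^{-k}$; for root mean square errors, this follows from Minkowski's inequality. Hence, $\epsilon_k\le C2^{-k}$. The effort per iteration grows geometrically, so the total effort has the order of the last iteration. □

## 6. WORST-CASE EXAMPLES

The lower bounds rest on a problem of linear algebra. Let $\mu\ge2$, $q:=1-1/\mu$, and $k:=\lceil\mu\rceil$, so that $q^k\ge1/8$. Let $B=(b_1,\dots,b_M)$ and $\Gamma=(\gamma_1,\dots,\gamma_M)$ be known matrices whose $2M$ columns are orthonormal. We call a matrix $K$ *admissible* if

$$\|K\|\le1,\qquad K^TB=0,\qquad K\Gamma=0 .$$

The task is to compute the trace of

$$T(K):=\Gamma^T(I-qK)^{-1}B$$

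from products with $K$ and $K^T$. It involves $M$ linear systems, each of which takes about $\mu$ iterations. We show that order $\mu M$ products are necessary.

### 6.1. A resisting oracle

*Lemma 6.1*
Let the dimension be $(k+2)M$. Suppose that a deterministic method uses $n_1$ products with $K$ or $K^T$, and $n_2$ products with $(I-qK)^{-1}$ or its transpose, where always $n_1+\mu n_2\le\mu M/2$. Then, there are admissible matrices $K^+$ and $K^-$ that give the same answers and satisfy $\pm\operatorname{tr}T(K^\pm)\ge M/4$.

*Proof*
We construct $K$ during the run, together with two $M$-dimensional spaces $E_B$ and $E_\Gamma$. Initially, $K=0$, $E_B=\operatorname{range}B$, and $E_\Gamma=\operatorname{range}\Gamma$. A unit vector is called *fresh* if it is orthogonal to $B$, $\Gamma$, all earlier fresh vectors, and all query vectors up to the current one. As there are at most $kM/2$ queries, a fresh vector always exists.

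For a query $Kv$, set $y:=v$ and $\theta:=1$. For a query $(I-qK)^{-1}v$, set $y:=(I-qK)^{-1}v$, using the current $K$, and $\theta:=0$. Choose a unit vector $u\in E_B$ such that the projection of $y$ onto $E_B$ is a multiple of $u$. With a fresh vector $u'$, we update

$$K\leftarrow K+\theta\,u'u^T,\qquad E_B\leftarrow(E_B\cap u^\perp)\oplus\mathbb Ru'.$$

The query is answered with the updated matrix. Transposed queries are treated in the same way, with $(K^T,E_\Gamma)$ in place of $(K,E_B)$. At the end, we set

$$K^\pm:=K\pm U_\Gamma OU_B^T,$$

where $U_B$ and $U_\Gamma$ are orthonormal bases of $E_B$ and $E_\Gamma$, and $O$ is an orthogonal matrix chosen below.

After an update for an untransposed query, $y$ is orthogonal to $E_B$ and to all later fresh vectors. The rows of all later changes of $K$, including the final one, lie in the span of these. Hence, $Ky$ never changes again, and the answer remains correct. The same applies to transposed queries. Moreover, $K^\pm$ is a sum of rank-one terms whose left factors are orthonormal and orthogonal to $B$, and whose right factors are orthonormal and orthogonal to $\Gamma$. Thus, $K^\pm$ is admissible.

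Let $V_B$ and $V_\Gamma$ be the sums of all spaces $E_B$ and $E_\Gamma$, respectively, that occur during the run. They are orthogonal to each other and invariant under $K$. With $R:=(I-qK)^{-1}$, the Neumann series gives

$$\operatorname{tr}T(K^\pm)=\pm q\operatorname{tr}(O\Delta),\qquad \Delta:=(U_B^TRB)(\Gamma^TRU_\Gamma).$$

We follow $\Delta$ during the run, starting from $\Delta=I$. Its singular values do not depend on the choice of the bases. An untransposed query replaces $RB$ by $RB+q\theta\,u'u^TRB$. If $u$ is the first column of $U_B$ and is replaced by $u'$, the first row of $\Delta$ is multiplied by $q\theta$, and the other rows are unchanged. A transposed query acts on a column in the same way.

Therefore, $\|\Delta\|\le1$ throughout, and each query decreases $\|\Delta\|_*$ by at most $1-q\theta$. At the end,

$$\|\Delta\|_*\ge M-n_1/\mu-n_2\ge M/2 .$$

We choose $O$ with $\operatorname{tr}(O\Delta)=\|\Delta\|_*$ and use $q\ge\frac12$. □

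### 6.2. A random unitary coupling

*Lemma 6.2*
In dimension $2kM$, there is a distribution of admissible matrices such that every method with $n\le2^{-20}\mu M$ products with $K$ or $K^T$ estimates $\operatorname{tr}T(K)$ with mean square error at least $2^{-15}$.

*Proof*
We identify $\mathbb R^{2kM}$ with $\mathbb C^{kM}$ and take the columns of $B$ and $\Gamma$ to be orthonormal over $\mathbb C$. Let $K$ vanish on the complex range of $\Gamma$ and be a Haar distributed unitary map from $\Gamma^\perp$ onto $B^\perp$. Then,

$$K^HK=I-\Gamma\Gamma^H,\qquad KK^H=I-BB^H .$$

As a real matrix, $K$ is admissible, with transpose $K^H$. The number to be estimated is the real part of $\tau(K):=\operatorname{tr}T_{\mathbb C}$, where $T_{\mathbb C}:=\Gamma^H(I-qK)^{-1}B$. By conditioning on its random choices, we may assume that the method is deterministic.

*Step 1: the total variance.* We have

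$$\|K^{l+1}B\|_F^2=\|K^lB\|_F^2-\|\Gamma^HK^lB\|_F^2 .$$

Moreover, $\sum_lK^lBB^H(K^H)^l\preceq I$ by telescoping, so that $\sum_l\|K^lB\|_F^2\le kM$. As the summands are nonincreasing, $\|K^{2k}B\|_F^2\le M/2$. It follows that $\sum_{l<2k}\|\Gamma^HK^lB\|_F^2\ge M/2$. The law of $K$ is invariant under multiplication by a phase. Hence,

$$\mathbb E\|T_{\mathbb C}\|_F^2=\sum_lq^{2l}\,\mathbb E\|\Gamma^HK^lB\|_F^2\ge q^{4k}M/2\ge2^{-13}M .$$

The law of $K$ is also invariant under conjugation with unitary maps that act as the identity on $B^\perp$. Thus, $T_{\mathbb C}O$ has the same law as $T_{\mathbb C}$ for every unitary $O$. Averaging over $O$ gives

$$\mathbb E(\operatorname{Re}\tau(K))^2=\frac{\mathbb E\|T_{\mathbb C}\|_F^2}{2M}\ge2^{-14}.\tag{12}$$

*Step 2: the conditional mean.* After $j$ queries, let $K_j$ be the known part of $K$, extended by zero. We may assume that each query is a unit vector in the unexplored space, which is $\Gamma^\perp\cap\ker K_j$ for a product with $K$ and $B^\perp\cap\ker K_j^H$ for a product with $K^H$. Both spaces have complex dimension $p=(k-1)M-j\ge kM/4$.

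By the invariance of the Haar measure and induction, $K-K_j$ is, given the first $j$ answers, a Haar distributed unitary map between these two spaces. The function $\lambda\mapsto\tau(K_j+\lambda(K-K_j))$ is holomorphic near the closed unit disc. Its mean value property shows that the conditional expectation of $\tau(K)$ equals $\tau(K_j)$. In particular, $\tau(K_j)$ is a martingale with $\tau(K_0)=0$.

*Step 3: the effect of one query.* We have $K_{j+1}=K_j+yu^H$. One of the vectors $u,y$ is the query, and the other is uniformly distributed on the unit sphere of its unexplored space. With $R:=(I-qK_j)^{-1}$, the Sherman–Morrison formula gives

$$\tau(K_{j+1})-\tau(K_j)=\frac{q\,(u^HRB)(\Gamma^HRy)}{1-q\,u^HRy}.\tag{13}$$

Let $\Pi$ be the orthogonal projector onto $\ker K_j$. For $b\in\ker K_j^H$ and $v:=Rb=b+qK_jv$, we have

$$\|v\|^2=\|b\|^2+q^2\|K_jv\|^2\le\|b\|^2+\|v\|^2-\|\Pi v\|^2 .$$

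Hence, $\Pi R$ is a contraction on $\ker K_j^H$. The vector $y$ and the columns of $B$ lie in $\ker K_j^H$, whereas $u$ and the columns of $\Gamma$ lie in $\ker K_j$. Consequently, the modulus of (13) is at most $|a_1^Hs|/(1-|a_2^Hs|)$. Here, $s$ is uniform on the unit sphere of $\mathbb C^p$, and $a_1,a_2$ are vectors of norm at most one that are determined by the past.

If $n\ge1$, then $p\ge9$. As $|s_1|^2$ has the Beta$(1,p-1)$ distribution,

$$\mathbb E|s_1|^4\le\frac2{p^2},\qquad \mathbb E(1-|s_1|)^{-4}\le16\,\mathbb E(1-|s_1|^2)^{-4}=16\,\frac{p-1}{p-5}\le32 .$$

By the Cauchy–Schwarz inequality, (13) has second moment at most $8/p$. Martingale increments are orthogonal, so $\mathbb E|\tau(K_n)|^2\le32n/(kM)\le2^{-15}$. The best estimator is the conditional mean $\operatorname{Re}\tau(K_n)$. By (12), its mean square error is at least $2^{-14}-2^{-15}$. □

### 6.3. Lower bounds for DAE systems

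*Theorem 6.1*
Let $n\ge\kappa\ge4$, and consider methods of cost at most $n$ on $\mathcal C_\kappa$ or on $\mathcal S_\kappa$.

(i) Every deterministic method for $x^*(1)$ has error at least $c\,\big(n^{-r}+(\kappa/n)^{2r}\big)$.

(ii) Every randomized method for $x^*(1)$ has error at least $c\,\big(n^{-r-1/2}+(\kappa/n)^{2r+1}\big)$.

(iii) Every deterministic method for the function $z^*$ has error at least $c\,(\kappa/n)^r$ in the maximum norm.

Statements (i) and (iii) remain true if exact consistent initializations and exact products with $g_z^{-1}$ or $g_z^{-T}$ are available at the price of $\kappa$ evaluations each. All bounds hold already for linear DAEs with $n_z=O(n)$.

*Proof*
We use one differential state, keep any others constant, and set $x_0=0$ and $z_0=0$. Fix a smooth function $\psi\ge0$, $\psi\not\equiv0$, with support in $(0,1)$, whose derivatives of orders $0,\dots,r$ are bounded by $\frac12$. Let

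$$\psi_j(t):=M^{-r}\psi(Mt-j+1),\qquad j=1,\dots,M .$$

The first terms in (i) and (ii) follow from the classical argument of [5]. Take $M=2\lceil n\rceil$ and the DAE $\dot x=\sum_j\pm\psi_j(t)$, $0=z$. At least $M/2$ signs remain unobserved, and each contributes $\pm M^{-r-1}\int\psi$ to $x^*(1)$. Adversarial signs give the error $cM^{-r}$, and independent random signs give $cM^{-r-1/2}$.

For the other terms, let $\mu:=\kappa/2$, and let $K$ be admissible. We append $k$ blocks $s_1,\dots,s_k\in\mathbb R^M$ to the space and define

$$\hat K(v,s_1,\dots,s_k):=(Kv,\Gamma^Tv,s_1,\dots,s_{k-1}),\qquad G:=I-q\hat K .$$

As $K\Gamma=0$, we have $\|Kv\|^2+\|\Gamma^Tv\|^2\le\|v\|^2$, so $\|\hat K\|\le1$. With the coordinate vectors $\mathbf e_j$ of $\mathbb R^M$, let

$$\hat b_j:=\mu^{-1/2}(b_j,0,\dots,0),\qquad \hat\gamma_j:=k^{-1/2}(0,\mathbf e_j,\dots,\mathbf e_j).$$

We consider the DAE

$$\dot x=\sum_j\psi_j(t)\,\hat\gamma_j^Tz,\qquad 0=Gz-\sum_j\psi_j(t)\,\hat b_j .\tag{14}$$

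Because $\hat K^T\hat b_j=0$, the vector $y_j:=G^{-1}\hat b_j$ satisfies $\|y_j\|^2\le\mu^{-1}+q^2\|y_j\|^2$. Thus, $\|y_j\|\le1$. With $A=G$, we obtain $\hat g=z-\sum_j\psi_jy_j$, and (14) belongs to $\mathcal C_\kappa$.

For $\mathcal S_\kappa$, we multiply the algebraic equation by $G^T/4$ and take $A=G^TG/4$. This matrix has its spectrum in $[\kappa^{-2},1]$. The solution and $\hat g$ are unchanged, and the inhomogeneity is still independent of $K$, because $G^T\hat b_j=\hat b_j$.

In both cases, an evaluation can be answered by at most two products with $K$ or $K^T$. As $G$ is block triangular, an exact solve or a consistent initialization can be answered by at most two products with $(I-qK)^{-1}$ or its transpose.

The block $s_l$ of $y_j$ equals $\mu^{-1/2}q^l\,T(K)\mathbf e_j$. With $\beta:=(\mu k)^{-1/2}\sum_{l=1}^kq^l\ge1/8$, it follows that

$$\hat\gamma_j^Tz^*(t)=\beta\,\psi_j(t)\,T(K)_{jj}\ \ \text{on }\operatorname{supp}\psi_j,\qquad x^*(1)=\beta\,M^{-2r-1}\operatorname{tr}T(K)\int_0^1\psi^2\,\mathrm dt .\tag{15}$$

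For a deterministic method, we take $M=\lceil4n/\mu\rceil$ and apply Lemma 6.1. The method cannot distinguish two DAEs whose values $x^*(1)$ differ by at least $cM^{-2r}$. Furthermore, $T(K^+)_{jj}-T(K^-)_{jj}\ge\frac12$ for some $j$, so their algebraic states differ by at least $cM^{-r}$ at some time. For a randomized method, we take $M=\lceil2^{21}n/\mu\rceil$. Lemma 6.2 and (15) give the error $cM^{-2r-1}$. In both cases, $M\le Cn/\kappa$ and $n_z=O(kM)=O(n)$. □

*Corollary 6.1*
There is a constant $\varepsilon_0>0$ such that the following holds on $\mathcal C_\kappa$ and on $\mathcal S_\kappa$, uniformly in $\kappa\ge4$ and $0<\varepsilon\le\varepsilon_0$.

(i) In the deterministic and in the randomized setting, with $N$ given by (1), the minimal cost of computing $x^*(1)$ with error $\varepsilon$ is

$$\Theta\big(N+\kappa\sqrt N\big).$$

(ii) Under Assumption 5.1, the KKT point $w^*$ can be computed with error $\varepsilon$ at a cost of the same order. This order is optimal already for $m=1$, $n_x=2$, and $L\ge3$.

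(iii) The minimal deterministic cost of computing $z^*$ with error $\varepsilon$ in the maximum norm is $\Theta(\kappa\,\varepsilon^{-1/r})$.

*Proof*
The upper bounds follow from Theorems 3.1, 4.1, and 5.1, as a solve takes $\lceil\kappa\rceil$ evaluations. We choose $S$ of order $\sqrt N$ for (i) and of order $\varepsilon^{-1/r}$ for (iii).

By Theorem 6.1 with $n=\kappa$, a method of cost at most $\kappa$ has an error greater than some constant $\varepsilon_0$. Hence, we may assume $n\ge\kappa$, and the same theorem gives the lower bounds in (i) and (iii).

For (ii), we add a parameter $p$ to the DAEs in the proof of Theorem 6.1 and minimize $1-\cos(p-x(1))$ subject to $x(0)=0$. There is a KKT point with $p=x^*(1)$ and multiplier zero. Its KKT matrix does not depend on the DAE, and the inverse has norm less than $3$. After multiplying $\psi$ by a small constant, we have $|x^*(1)|\le\eta_1$. Assumption 5.1 then holds with all guesses equal to zero, and every approximation of $w^*$ yields one of $x^*(1)$. □

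*Remark 6.1*

(i) Solves cannot be replaced by evaluations. Suppose that a deterministic method uses at most $n_1$ evaluations and $n_2$ exact solves on all of $\mathcal D$. Theorem 6.1 with $\kappa=\max\{n_1,4\}$ shows that its error is at least $c(n_2+1)^{-2r}$, however large $n_1$ is.

(ii) Inaccurate algebraic states are necessary for optimality. If $\kappa\ge\sqrt N$, Theorem 6.1(iii) shows that a deterministic method of optimal cost can, in the worst case, determine $z^*$ only up to an error of order $\sqrt\varepsilon$. This is the accuracy of $\tilde z$ in Theorem 3.1.

## 7. CONCLUSIONS AND OUTLOOK

For the index-one DAEs of Definition 2.1, simulation needs only as many algebraic solves as the square root of the number of time steps. Under Assumption 5.1, the same is true for local optimal control. On the classes $\mathcal C_\kappa$ and $\mathcal S_\kappa$, the resulting cost $N+\kappa\sqrt N$ is optimal, without logarithmic gaps, for deterministic and for randomized methods.

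Several questions remain open. The constants depend on the number of differential states, and the model is assumed to be smoother in the states than in time. The randomized method is optimal in terms of evaluations, but we have not minimized its additional linear algebra, and its lower bound has not been proven in the presence of exact solves. The practical performance of both methods has yet to be tested.
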